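# Too Orthogonal: A Sharp Threshold for Local Traps in Hyperplane Arrangement Descent

Claude

*Autonomous unpublished manuscript*

Hyperplane Arrangement Descent (HARD) clusters points on $K$ hyperplanes of $\mathbb R^D$ by minimizing a sum of products of distances, one normal vector at a time. Its authors left open whether it converges to the true arrangement. We show that it can fail with unlimited uniform data, no noise and no outliers. For $K=o(D)$ uniformly random hyperplanes with $K\to\infty$, the population objective changes near the truth at $K=\sqrt{8D}$. Below this value by a constant factor, every point of a specified neighborhood of the truth has a strictly descending path to it. Above it by a constant factor, there is a trap that no monotone block method can leave, and in which the clustering accuracy is arbitrarily small. We also prove that, with high probability, monotone block methods fail to converge to the truth from every orthonormal initialization if $K^2\ge 9D\log K$. HARD-$\ell_1$ likewise fails from a uniformly random initialization if $K\ge D^{2/3}\log D$.

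## 1. Introduction

If we are given unlimited clean samples from $K$ nearly orthogonal hyperplanes, will descent on a natural loss find them? Ding, Peng and Vidal [1] proposed the loss

$$\sum_j\prod_{i=1}^K|x_j^\top b_i|,\qquad b_1,\dots,b_K\in\mathbb S^{D-1},\tag{GPCA-$\ell_1$}$$

together with the HARD family of block coordinate algorithms. They proved convergence to coordinate-wise minimizers or critical points, and named convergence to the true arrangement as future work. On clean data the truth has loss zero and is the only global minimizer, so this is the first case in which to seek such a guarantee.

We find an obstruction already in this case. A product of unit linear forms is smallest on average when the forms are orthogonal, so the loss rewards normals for being *more orthogonal than the true ones*. Each pair of random normals offers a reward of order only $1/D$, but there are about $K^2/2$ pairs. Table 1 lists the consequences.

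**Table 1:** Prior work and our results. The last four rows concern clean data on $K=o(D)$ random hyperplanes.

| | regime | start | outcome |
|---|---|---|---|
| [1] | unique block minimizers | any | coordinate-wise minimizer or critical point |
| Theorem 4.1 | $K^2\le(8-\eta)D$ | near the truth | a descending path reaches the truth |
| Theorem 4.2 | $K^2\ge(8+\eta)D$ | an explicit ball near the truth | trapped, accuracy near 0 |
| Theorem 5.1 | $K^2\ge9D\log K$ | any orthonormal frame | $\Omega(K^2/D)$ hyperplanes always missed |
| Theorem 5.2 | $K\ge D^{2/3}\log D$ | uniformly random | HARD-$\ell_1$ always misses $\Omega(K^{3/2}/D)$ |

**Our Contributions.**

- *Objective*: We locate the threshold for traps near the truth, including its constant (Theorems 4.1 and 4.2). The trap captures initializations in which every normal is already within angle $o(1)$ of the correct one.
- *Algorithms*: We rule out a general guarantee of convergence to the truth in the synthetic data model of [1] (Theorems 5.1 and 5.2). A hyperplane counts as missed when the sine of its angle to every estimate exceeds $1/K$.

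## 2. Prior Art

**HARD.** Theorem 4.3 of [1] gives conditions under which the truth is a coordinate-wise minimizer. Theorems 5.2–5.4 of [1] describe limit points, assuming unique block minimizers. These results do not say whether other minimizers exist or attract the iterates. We know of no later published work that settles this.

**Other hyperplane losses.** The closest result is due to Tsakiris and Vidal [2]. They fit *one* hyperplane to three equally weighted equiangular ones, and show that the global minimizer stops being a true normal when the angle drops below $60^\circ$. Lerman and Zhang [3] study global minimizers of the sum of powers of distances to the nearest subspace. In our setting the global minimizer is correct and all pairwise angles tend to $90^\circ$.

**Mixture models.** Jin et al. [4] construct Gaussian mixtures whose population likelihood has bad local maxima, and on which randomly initialized EM fails. Our results are analogous, but the traps occur for *typical* arrangements and appear at an exact threshold.

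**Gaussian products.** We use the Gaussian product inequality of Ouimet and Greaves [5, Theorem 1] (see also [6]) in the following form. Every centered Gaussian vector $X$, possibly degenerate, satisfies

$$\mathbb E\prod_i|X_i|\ \ge\ \prod_i\mathbb E|X_i|.\tag{1}$$

To estimate the ratio of the two sides, we borrow the Gaussian decomposition of high-temperature spin systems from Bauerschmidt and Bodineau [7], and the characteristic-function form of Stein's method [8].

## 3. Overview: Formulation and Algorithms

### 3.1. Problem Setup and Formulation

**Problem Setup.** The true normals are the unit columns of $A=(a_1,\dots,a_K)$, and $\Pi_l$ projects onto $\mathcal H_l=a_l^\perp$. The data consist of $n$ independent uniform points from each $\mathcal H_l\cap\mathbb S^{D-1}$.

In the *random model* the $a_l$ are independent and uniform, $K\to\infty$ and $K/D\to0$. This is the model of [1, §6.1] without outliers. "With high probability" means with probability tending to 1.

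We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms, and $M_l$ for row $l$ of a matrix $M$, viewed as a vector. The letters $c,C$ denote positive constants that may change from line to line and are absolute unless stated otherwise.

**Formulation.** Let $x\sim N(0,I_D)$ and $\mu=\sqrt{2/\pi}$. For $V=(v_1,\dots,v_m)$, and for $B=(b_1,\dots,b_K)$ with unit columns, put

$$G(V)=\mu^{-m}\,\mathbb E\prod_{i=1}^m|v_i^\top x|,\qquad F_l(B)=G(\Pi_lB),\qquad F(B)=\sum_{l=1}^KF_l(B).$$

By homogeneity, $F$ is proportional to the expectation of (GPCA-$\ell_1$).

Call the data *abundant* if some fixed multiple of (GPCA-$\ell_1$) lies between $F$ and $(1+1/K)F$ for all $B$. For each $A$, this holds almost surely for all large $n$. Indeed, the forms of degree $K$ on $\mathcal H_l$ make up a finite-dimensional space, on which the ratio of the empirical to the population $L^1$ norm tends to 1 uniformly.

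We measure errors by $\theta_l(B)=\min_i|\Pi_lb_i|$, the sine of the angle between $\mathcal H_l$ and its best estimate. We say $B$ *misses* $\mathcal H_l$ if $\theta_l(B)>1/K$. The accuracy of assigning each point to its nearest estimated hyperplane is

$$\operatorname{acc}(B)=\max_{\pi}\frac1K\sum_l\mathbb P\Big(|b_{\pi(l)}^\top\Pi_lx|=\min_i|b_i^\top\Pi_lx|\Big),$$

where $\pi$ ranges over permutations.

### 3.2. Descent Algorithms

**Definition 3.1.** A *descent sequence* is a sequence $B^0,B^1,\dots$ in which consecutive terms differ in at most one column and $F(B^t)\le(1+2/K)F(B^0)$ for all $t$.

Suppose the data are abundant and $F(B^0)>0$. Then the definition covers the following methods, where $\delta$ is the smoothing parameter of [1].

- (*HARD-$\ell_1$*) It minimizes (GPCA-$\ell_1$) exactly over $b_1,\dots,b_K$ in turn. Ties may be broken arbitrarily.
- (*HARD-Huber and HARD-Huber+*) They never increase the Huber objective [1, §A.2], which converges uniformly to (GPCA-$\ell_1$) as $\delta\to0$. They are therefore covered for small enough $\delta$.
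- (*HARD-$\ell_1$+*) Each update minimizes a majorant of a weighted Huber loss, so it raises (GPCA-$\ell_1$) by at most $nK\delta/2$. Any prescribed number of iterations is covered for small enough $\delta$.
- (*Continuous descent*) By uniform continuity, every point of a path along which $F$ does not increase can be reached by a descent sequence.

## 4. Analysis of the Objective

We first introduce the quantities that govern the objective (§4.1) and then state the threshold (§4.2). All proofs are in Appendix A.

### 4.1. Geometric Quantities

For $V$ with unit columns let $E(V)=V^\top V-I$, and set

$$R=E(A),\qquad \kappa=\|R\|_F^2,\qquad\rho=\sqrt{K/D}.$$

In the random model $\|R\|=O(\rho)$ and $\kappa=(1+o(1))K^2/D$.

For $h\in[0,1]$, let $B_h$ be $A(I+R)^{-(1-h)/2}$ with its columns normalized. This path runs from an orthonormal frame at $h=0$ to the truth at $h=1$. For bounded $\kappa$, the computation in the proof of Theorem 4.2 gives

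$$F(B_h)=(1+o(1))\sqrt2\,K\rho\,e^{\Psi(h)},\qquad \Psi(h)=\log\frac{1-h}2+\frac{\kappa h^2}4 .$$

The first term of $\Psi$ rewards fitting the data, and the second rewards orthogonality. The critical points solve $h(1-h)=2/\kappa$, so $\Psi$ has a local minimum in $(0,1)$ exactly when $\kappa>8$. In that case define

$$h_*=\tfrac12\big(1-\sqrt{1-8/\kappa}\big),\qquad B^\natural=B_{h_*},\qquad\Phi=\sqrt2\,K\rho\,e^{\Psi(h_*)} .$$

We will use that $\kappa h_*^2\le2$ and that $\Phi$ is of order $K\rho$.

### 4.2. Spurious Coordinate-Wise Minimizers

The two theorems below show that this one-dimensional picture survives when all directions are allowed. The first is deterministic.

**Theorem 4.1.** *For every $\kappa_0<8$ and $M\ge1$ there is $\varepsilon>0$, independent of $K$ and $D$, with the following property. Suppose $\kappa\le\kappa_0$ and $\|R\|\le\varepsilon$. If $B\ne A$, $\|B-A\|_F\le M$ and $\|B-A\|\le\varepsilon$, then $B$ is not a coordinate-wise minimizer of $F$, and $F$ strictly decreases along a path from $B$ to $A$.*

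**Theorem 4.2.** *For every $\kappa_0>8$ and $\eta>0$ there is $\zeta>0$ such that the following holds with high probability in the random model with $K^2\ge\kappa_0D$. Every term $B$ of every descent sequence with $\|B^0-B^\natural\|_F\le\zeta$ satisfies*

$$\operatorname{acc}(B)\le\eta,\qquad \frac1K\sum_l\theta_l(B)\ge\frac\rho4,\qquad F(B)\ge(1-\eta)\Phi.\tag{2}$$

*Moreover, some $B$ satisfying (2) is both a local and a coordinate-wise minimizer of $F$.*

We have $\|B^\natural-A\|=O(\rho)\to0$ and $\|B^\natural-A\|_F=O(\sqrt\kappa)$. For bounded $\kappa$, the point $B^\natural$ thus lies in a neighborhood of the kind used in Theorem 4.1, yet no descending path leads from it to the truth. The constant 8 is therefore optimal.

Small angular errors can ruin the clustering because $K$ is large. A Gaussian point of $\mathcal H_l$ is typically within about $1/K$ of one of the *other* hyperplanes, while in the trap its own estimate is typically much farther away.

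## 5. Non-Convergence of the HARD Algorithms

Theorem 4.2 concerns initializations near $B^\natural$. For larger $K$, the barrier around the truth also blocks initializations that know nothing about $A$.

### 5.1. Orthonormal Initialization

**Theorem 5.1.** *In the random model with $K^2\ge9D\log K$, the following holds with high probability. If $B^0$ is any orthonormal frame, then every term of every descent sequence from $B^0$ misses at least $cK^2/D$ hyperplanes.*

### 5.2. Random Initialization

A uniformly random initialization is no more orthogonal than the truth. However, the first $c\sqrt K$ updates of HARD-$\ell_1$ make it so.

**Theorem 5.2.** *In the random model with $K\ge D^{2/3}\log D$, run HARD-$\ell_1$ on abundant data, starting from independent uniform normals that are independent of $A$. With high probability, every iterate misses at least $cK^{3/2}/D$ hyperplanes.*

In both theorems, no limit point is the true arrangement.

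## 6. Conclusion and Limitations

The convergence guarantees of [1] cannot in general be strengthened to convergence to the truth. The product loss favors orthogonal normals, and for random arrangements this creates traps near the truth once $K^2/D$ exceeds 8.

Our lower bounds are asymptotic, require $K=o(D)$, and do not quantify the sample size. They make no claim about the experiments with $K\le5$ in [1]. Theorem 4.1 is local and concerns $F$, so it does not prove global convergence below the threshold. Theorems 5.1 and 5.2 exclude recovery but do not show that the accuracy vanishes. The behavior of randomly initialized HARD-$\ell_1$ for $\sqrt{8D}<K<D^{2/3}\log D$ remains open.

## A. Proofs

### A.1. Preliminaries

Besides (1), we use three standard facts.

- Under a density $e^{-W}$ with $\nabla^2W\succeq\lambda I$, a centered $L$-Lipschitz function is sub-Gaussian with variance proxy $L^2/\lambda$ [9].
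- If independent variables have densities at most $L$, then every linear combination with unit coefficient vector has density at most $\sqrt2L$ [10, Theorem 1.2].
- The singular values of a $D\times K$ standard Gaussian matrix, $K\le D$, lie within $\sqrt K+t$ of $\sqrt D$ with probability at least $1-2e^{-t^2/2}$ [11].

For $V$ with unit columns, let $\nu_V$ be the probability measure with density proportional to $\prod_i|v_i^\top x|$ relative to $N(0,I)$. Define the norm $\|w\|_V=\mu^{-1}\mathbb E_{\nu_V}|w^\top x|$. Then

$$G(V,w)=G(V)\,\|w\|_V.\tag{3}$$

We often project columns onto a hyperplane. Let $\Pi$ project onto $a^\perp$ for a unit vector $a$, and let $V'$ be $\Pi V$ with normalized columns. Put $d=V^\top a$, and suppose $|d|\le1/2$ and $\|E(V)\|\le1$. The off-diagonal entries of $E(V')$ are $(E(V)_{ij}-d_id_j)/\sqrt{(1-d_i^2)(1-d_j^2)}$, and

$$\|V'-V\|\le C|d|,\quad\|E(V')-E(V)\|_F\le C|d|^2,\quad G(\Pi V)=(1+O(|d|^2))\,G(V').\tag{4}$$

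Let $Z$ be standard normal. Let $y$ be independent of $Z$, with independent coordinates of density $\frac12|t|e^{-t^2/2}$, so that $\mathbb Ey_i^2=2$. Put $N(\beta,\tau)=\mu^{-1}\mathbb E|\beta^\top y+\tau Z|$. This function is $C$-Lipschitz.

**Lemma A.1.** *There is an absolute $\varepsilon_0>0$ such that the following holds if $\|E(V)\|\le\varepsilon$ with $0<\varepsilon\le\varepsilon_0$. Let $x\sim\nu_V$, let $P$ project onto the span of $V$, let $|w|=1$, and put $\sigma=|Pw|$ and $\tau=|w-Pw|$.*

*(a) $\mathbb E|w^\top x|^q\le C_q$ for each $q\ge1$, and $w^\top x$ has density at most $C$.*

*(b) $\mathbb E(x^\top Pw)^2=(2+O(\varepsilon^{1/4}))\sigma^2$ and $\|w\|_V=N(V^\top w,\tau)+O(\varepsilon^{1/4})$.*

*(c) $\|w\|_V=1+\frac12\big(\mathbb E(x^\top Pw)^2-\sigma^2\big)+O(\sigma^4)$ and $1+c\sigma^2\le\|w\|_V\le C$.*

*(d) $\log G(V)=(\frac14+O(\varepsilon^{1/4}))\|E(V)\|_F^2$.*

*(e) If $\Pi$ projects onto $w^\perp$, then $G(\Pi V)\le C\,G(V)$. If also $\sigma\le1/4$, then $G(\Pi V)\ge G(V)/2$.*

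*Proof.* Write $E=E(V)$, $X=V^\top x$ and $\beta=(I+E)^{-1}V^\top w$. Then $x^\top Pw=\beta^\top X$ and $|\beta|=(1+O(\varepsilon))\sigma$. Moreover $w^\top x=\beta^\top X+\tau Z$ with $Z$ independent of $X$.

**Decomposition.** Put $X'=\sqrt{1+2\varepsilon}\,X$ and $J=I-(1+2\varepsilon)^{-1}(I+E)^{-1}$, so that $0\prec J\preceq4\varepsilon I$. The law of $X'$ is the first marginal of the density proportional to

$$\prod_i|X_i'|\,\exp\big(-\tfrac12|X'|^2+g^\top X'-\tfrac12g^\top J^{-1}g\big).$$

Let $\varphi$ be the standard normal density, $f(s)=\mathbb E|s+Z|$ and $\psi(s)=s^2/2+\log f(s)$. Given $g$, the $X_i'$ are independent with densities $p_{g_i}$, where $p_s(t)=|t|\varphi(t-s)/f(s)$. The cumulant generating function of $p_s$ is $\psi(s+\cdot)-\psi(s)$. Since $f''=2\varphi\le\mu\le f$, we have $0\le\psi''\le2$.

The marginal of $g$ is even, and its potential has Hessian at least $J^{-1}-2I\succeq I/(8\varepsilon)$. Hence the odd functions $g_i$ and $\sum_i\beta_i\psi'(g_i)$ are sub-Gaussian, with proxies $8\varepsilon$ and $32\varepsilon|\beta|^2$.

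**(a)** Given $g$, the variable $\beta^\top X'-\sum_i\beta_i\psi'(g_i)$ is sub-Gaussian with proxy $2|\beta|^2$. This gives the moment bounds. Since $f(s)\ge\max(\mu,|s|)$, we have $p_s\le C$. The density bound follows by applying [10] conditionally on $g$.

**(b)** The laws $p_s$ and $p_0$ can be coupled with mean square distance at most $C(|s|+s^2)$. For $|s|\le1$, use a maximal coupling and $\int t^2|p_s-p_0|\le C|s|$. For $|s|>1$, use the independent coupling. Coupling each $X_i'$ with $y_i$ in this way, independently given $g$, yields

$$\mathbb E\big(\beta^\top(X'-y)\big)^2\le\mathbb E\Big(\sum_i\beta_i\psi'(g_i)\Big)^2+C\sum_i\beta_i^2\,\mathbb E(|g_i|+g_i^2)\le C\sqrt\varepsilon\,|\beta|^2 .$$

Both claims follow.

**(c)** For $\sigma^2\le1/2$, the expansion follows from $\|w\|_V=\tau\mu^{-1}\mathbb Ef(\beta^\top X/\tau)$, from $f(s)/\mu=1+s^2/2+O(s^4)$, and from (a). For larger $\sigma$ it follows from (a) alone, as does the upper bound. Together with (b), the expansion gives the lower bound for $\sigma$ below an absolute constant $\sigma_0$.

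For $\sigma\ge\sigma_0$ and small $\varepsilon_0$, it suffices by (b) to show that $N(\beta,\tau)\ge1+c|\beta|^2$ whenever $|\beta|^2+\tau^2=1$. Realize $y_i=\operatorname{sign}(Z_i)(Z_i^2+Z_i'^2)^{1/2}$ using independent standard normals, and let $W=\sum_i\beta_iZ_i+\tau Z$. Then

$$\mu N(\beta,\tau)\ge\mathbb E[(\beta^\top y+\tau Z)\operatorname{sign}W]=\mu+\sum_i\beta_i\,\mathbb E[(y_i-Z_i)\operatorname{sign}W].$$

Given $(Z_i,Z_i')$, the mean of $\operatorname{sign}W$ has the sign of $\beta_iZ_i$ and modulus at least $c|\beta_i|\min(|Z_i|,1)$. Also, $y_i-Z_i$ has the sign of $Z_i$. So the $i$-th summand is at least $c\beta_i^2$.

**(d)** By (3), $G(V)=\prod_k\|v_k\|_{(v_1,\dots,v_{k-1})}$. By (b) and (c), the logarithm of the $k$-th factor is $(\frac12+O(\varepsilon^{1/4}))\sum_{i<k}E_{ik}^2$.

**(e)** Conditioning on $w^\top x=0$ gives $G(\Pi V)=\sqrt{2\pi}\,p(0)\,G(V)$, where $p$ is the continuous density of $w^\top x$ under $\nu_V$. Now use (a) for the upper bound. For the lower bound, use (b) and

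$$\sqrt{2\pi}\,p(0)=\tau^{-1}\mathbb Ee^{-(\beta^\top X)^2/2\tau^2}\ge1-\frac{3\sigma^2}{2\tau^2}.\qquad\square$$

**Lemma A.2.** *If $\|R\|\le\varepsilon$, $\|B-A\|\le\varepsilon$ and $\|E(B)\|_F\le M$, with $\varepsilon$ below an absolute constant, then for every $l$,*

$$F_l(B)=\exp\big(\tfrac14\|E(B)\|_F^2+O_M(\varepsilon^{1/4})\big)\,\|\Pi_lb_l\|_A .$$

*Proof.* Let $V$ consist of the normalized vectors $\Pi_lb_i$, $i\ne l$, and let $w=\Pi_lb_l$. Here (4) applies with $|d|\le2\varepsilon$. By (3) and Lemma A.1(d), the claim holds with $\|w\|_V$ in place of $\|w\|_A$.

The matrix $V$ is within $O(\varepsilon)$ in operator norm of $A$ without column $l$, and $a_l^\top w=0$. The projectors onto the spans of $V$ and $A$ are within $O(\varepsilon)$ of $VV^\top$ and $AA^\top$. So Lemma A.1(b) gives $\|w\|_V=\|w\|_A+O(\varepsilon^{1/4}|w|)$. Finally, $\|w\|_A\ge|w|$. $\square$

**Lemma A.3.** *In the random model, with high probability:*

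1. *$\|R\|\le3\rho$ and $\max_{i,j}|R_{ij}|\le3\sqrt{\log K/D}$;*
2. *$|R_l|=(1+o(1))\rho$ uniformly in $l$, so that $\kappa=(1+o(1))K\rho^2$;*
3. *$\|R_{SS}\|_F^2=(|S|^2+o(K^2))/D$ uniformly over index sets $S$.*

*Proof.* For the operator norm, normalize the columns of a Gaussian matrix and use [11]. Given $a_l$, the variables $\sqrt DR_{lj}$, $j\ne l$, are independent, have variance 1, and have tails at most $2e^{-t^2/2}$. Union bounds and Bernstein's inequality give the rest of items 1 and 2.

For item 3, let $M_{ij}=DR_{ij}^2-1$ for $i\ne j$, and $M_{ii}=0$. The fourth moments of the sphere give $\mathbb E[M_{12}M_{23}\mid a_1,a_3]=2M_{13}/(D+2)$. So each 4-cycle contributes $O(D^{-2})$ to $\mathbb E\operatorname{tr}M^4$, and the other $O(K^3)$ terms contribute $O(1)$ each. Thus $\|M\|=o(K)$ with high probability. Evaluate the quadratic form of $M$ at the indicator of $S$. $\square$

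Except in Theorem 4.1, we assume from now on that $A$ satisfies these bounds.

### A.2. Objective Analysis

**Proof of Theorem 4.1.** Let $u_i=b_i/(a_i^\top b_i)-a_i$. Then $u_i\perp a_i$, and $U=(u_i)$ has $\|U\|\le2\varepsilon$ and $\|U\|_F\le2M$. Let $B(t)$ be $A+tU$ with normalized columns, so that $B(0)=A$ and $B(1)=B$.

If $u_l=0$, then $F_l$ vanishes along this path. Fix $l$ with $u_l\neq0$, and put $f(t)=F_l(B(t))/t$ and $S=A^\top U+U^\top A$. By dominated convergence, $F_l$ is continuously differentiable wherever all $\Pi_lb_i\ne0$.

**Values.** We have $\|E(B(t))-R-tS\|_F=O_M(\varepsilon)$. By Lemma A.2, for $t\in[1/2,1]$,

$$\log f(t)=\tfrac14\|R+tS\|_F^2+\log\|u_l\|_A+O_M(\varepsilon^{1/4}).\tag{5}$$

**Derivatives.** Let $W(t)$ be $\Pi_l(A+tU)$ without column $l$, and let $\Sigma=W^\top W=I+O(\varepsilon)$. For standard Gaussian $x$, put $X=W^\top x\sim N(0,\Sigma(t))$. Then $u_l^\top x=\beta(t)^\top X+\tau(t)Z$, where $\beta=\Sigma^{-1}W^\top u_l$ and $\tau=|u_l-W\beta|$. Both are $C\varepsilon|u_l|$-Lipschitz in $t$. Freeze them at $t=1$ and define

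$$e^{g(t)}=\mu^{-K}\prod_{i=1}^K(1+t^2|u_i|^2)^{-1/2}\;\mathbb E\Big[|\beta(1)^\top X+\tau(1)Z|\prod_{i\ne l}|X_i|\Big].$$

By Lemma A.1(c), the norms $\|\cdot\|_V$ are comparable to $|\cdot|$. Hence $|\log f(t)-g(t)|\le C\varepsilon|t-1|$.

We claim that $g''\ge-C_M$. Write the expectation as an integral against $(\det\Sigma)^{-1/2}e^{-X^\top\Sigma^{-1}X/2}$. We have $\|\Sigma'\|_F\le CM$, and $\Sigma''$ has nuclear norm at most $CM^2$. So the logarithms of the first product and of the determinant have second derivatives $O(M^2)$, and $(\Sigma^{-1})''$ has nuclear norm $O(M^2)$.

The second derivative of the logarithm of the remaining integral equals a variance minus $\frac12\mathbb E[X^\top(\Sigma^{-1})''X]$, both taken under the normalized integrand. Under that measure $\|\mathbb EXX^\top\|\le C$, by Lemma A.1(a),(c) and Cauchy–Schwarz. This proves the claim.

Consequently $g'(1)\ge(g(1)-g(1-s))/s-C_Ms$. Taking $s=\varepsilon^{1/8}$ and using (5),

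$$\frac{d}{dt}\log F_l(B(t))\Big|_{t=1}\ge1+\tfrac12\langle R+S,S\rangle-C_M\varepsilon^{1/8}=1-\frac\kappa8+\tfrac12\big\|S+\tfrac12R\big\|_F^2-C_M\varepsilon^{1/8}.$$

This is positive for small $\varepsilon$. The same argument applies to $tU$ for every $t\in(0,1]$, so $F(B(t))$ is strictly increasing.

Finally, hold fixed the columns with $u_i=0$. Near $B$, the function $F$ is continuously differentiable in the other columns, and its gradient is nonzero. So changing a single column decreases $F$. $\square$

To prove Theorem 4.2, we confine $E(B)$ to a Frobenius ball of radius $\varepsilon$ around $h_*R$. The barrier has relative height of order $\varepsilon^2$, so the errors $\varepsilon^{1/4}$ above are too large. The next two lemmas reduce them to $\varepsilon^{9/4}+o(1)$. They concern sequences indexed by $D$. They apply uniformly to any family that satisfies their hypotheses at a common rate, as one sees by choosing the worst member for each $D$.

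**Lemma A.4.** *Suppose $\|E(V)\|\le\varepsilon_0$ and $\|E(V)\|_F=O(1)$, and let $x\sim\nu_V$. Call $w=V\beta$ diffuse if $|\beta|=O(1)$, $\|\beta\|_\infty\to0$ and $|E(V)\beta|\to0$. If $w$ is diffuse and $w_1,w_2$ are bounded, then:*

*(a) $\mathbb E(w^\top x)(w_1^\top x)=2w^\top w_1+o(1)$.*

*(b) If $|w|\le1+o(1)$ and $w^\top w_2\to0$, then $\mu^{-2}\,\mathbb E|w_1^\top x||w_2^\top x|\ge\sqrt2\,|w^\top w_1|\,\|w_2\|_V-o(1)$.*

*Proof.* Let $X=V^\top x$ and $\Lambda=(I+E(V))^{-1}$. Let $\omega_j$ be the norm of row $j$ of $\Lambda-I$. Then $\sum_j\omega_j^2=O(1)$ and $|(\Lambda-I)\beta|\to0$.

Given the other coordinates, $X_j$ has density proportional to $|t|\exp(-\Lambda_{jj}t^2/2+g_jt)$, where $g_j=-\sum_{k\ne j}\Lambda_{jk}X_k$. By Lemma A.1(a), each $L^q$ norm of $g_j$ is $O(\omega_j)$. Under this conditional law, consider

$$\mathbb E[X_je^{\mathrm isX_j}]-2(g_j+\mathrm is)\,\mathbb E[e^{\mathrm isX_j}]$$

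as a function of $(g_j,s)$. It vanishes at the origin. Its first derivatives there have modulus $|2/\Lambda_{jj}-2|=O(\omega_j)$, and its second derivatives grow at most polynomially. By Taylor's theorem, for bounded $\beta'$,

$$\mathbb E[X_je^{\mathrm i\beta'^\top X}]=2\,\mathbb E[(g_j+\mathrm i\beta_j')e^{\mathrm i\beta'^\top X}]+O(\omega_j^2+\beta_j'^2).$$

Multiply by $\beta_j$ and sum over $j$. The errors total $O(\|\beta\|_\infty)$. The $L^2$ norm of $\sum_j\beta_jg_j$ is $O(|(\Lambda-I)\beta|+\|\beta\|_\infty)$. The component of $x$ orthogonal to $V$ is independent of $X$, and $w^\top V\beta'=\beta^\top\beta'+o(1)$. Hence, for every bounded $w'$,

$$\mathbb E[(w^\top x)e^{\mathrm iw'^\top x}]=2\mathrm i\,(w^\top w')\,\mathbb Ee^{\mathrm iw'^\top x}+o(1).\tag{6}$$

Pass to a subsequence along which the inner products of $w,w_1,w_2$ and the law of $(w^\top x,w_1^\top x,w_2^\top x)$ converge. The moments converge too, by Lemma A.1(a). Let $v=\lim|w|^2$. Both claims are trivial if $v=0$.

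Otherwise put $\alpha_j=\lim w^\top w_j/v$ and write the limit as $(\xi,\alpha_1\xi+Y_1,\alpha_2\xi+Y_2)$. By (6), the characteristic function $\chi(t,t_1,t_2)$ of $(\xi,Y_1,Y_2)$ solves $\partial_t\chi=-2vt\chi$. Thus $\xi\sim N(0,2v)$ is independent of $(Y_1,Y_2)$, which gives (a).

In (b) we have $\alpha_2=0$ and $v\le1$. By symmetry and independence of $\xi$,

$$\mathbb E|\alpha_1\xi+Y_1||Y_2|\ge\mathbb E|\alpha_1\xi|\;\mathbb E|Y_2|\ge\mu\sqrt2\,|\alpha_1|v\;\mathbb E|Y_2|.\qquad\square$$

For the rest of §A.2, assume $K^2\ge\kappa_0D$ with $\kappa_0>8$. Constants may depend on $\kappa_0$, and $\varepsilon>0$ is small and fixed as $D\to\infty$. Note that $Kh_*^2\rho^2\le3$ for large $D$.

**Lemma A.5.** *Suppose $E(V)=h_*R_{SS}+\Delta$ for an index set $S$, with $\|\Delta\|_F\le2\varepsilon$. Then*

$$\log G(V)=\tfrac14\|E(V)\|_F^2+O(\varepsilon^{9/4})+o(1).$$

*Proof.* Write $E=E(V)$, so that $\|E\|\le3\varepsilon$ and $\|E\|_F\le2$. Let $V_k=(v_1,\dots,v_{k-1})$ and $z_k=V_k^\top v_k$. For $z\in\mathbb R^{k-1}$ define

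$$p_k(z)=V_k(V_k^\top V_k)^{-1}z,\qquad q_k(z)=\mathbb E_{\nu_{V_k}}(p_k(z)^\top x)^2-|p_k(z)|^2-|z|^2 .$$

By Lemma A.1(b), $|q_k(z)|\le C\varepsilon^{1/4}|z|^2$. By (3) and Lemma A.1(c),

$$\log G(V)=\tfrac14\|E\|_F^2+\tfrac12\sum_kq_k(z_k)+O\Big(\sum_k|z_k|^4\Big).$$

Let $L$ and $T$ be the strictly lower triangular parts of $R_{SS}$ and $\Delta$, so that $z_k=h_*L_k+T_k$ after padding with zeros. The last sum is at most $C(Kh_*^4\rho^4+\varepsilon^4)=O(\varepsilon^4)+o(1)$.

A dyadic decomposition of the triangle writes $L$ as a sum of $O(\log K)$ matrices of norm at most $\|R\|$. Therefore

$$\sum_k|EL_k|^2\le\|E\|_F^2\|L\|^2\le C\rho^2\log^2K .$$

So all but $o(K)$ indices satisfy $|EL_k|\le K^{-1/4}\rho$.

For such $k$, the vector $p_k(L_k/\rho)$ has coefficient vector $L_k/\rho+o(1)$ and is diffuse by Lemma A.3. By Lemma A.4(a), the bilinear form of $q_k$ satisfies $q_k(L_k,z)=o(\rho|z|)$ uniformly in $z$. Hence

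$$q_k(z_k)=q_k(T_k)+o(h_*^2\rho^2+|T_k|^2).$$

For the other $o(K)$ indices, use $|q_k(z_k)|\le Ch_*^2\rho^2+C\varepsilon^{1/4}|T_k|^2$. Summing over $k$ gives $O(\varepsilon^{1/4}\|\Delta\|_F^2)+o(1)$. $\square$

A *relabeling* permutes the columns of $B$ and changes their signs. Let $\mathcal T$ be the compact set of those $B$ that satisfy $\|E(B)-h_*R\|_F\le\varepsilon$ after some relabeling.

**Proposition A.6.** *For large $D$, suppose that $B$ differs from a member of $\mathcal T$ in at most one column and that $F(B)\le(1+\varepsilon^3)\Phi$. Then $\|E(B)-h_*R\|_F\le\varepsilon/2$ after a relabeling, and (2) holds with $\eta=2\varepsilon$.*

*Proof.* Let $b$ be the exceptional column, chosen arbitrarily if $B\in\mathcal T$. Let $B^\circ$ consist of the other columns, and put $z=B^{\circ\top}b$. Then $\|E(B^\circ)\|\le2\varepsilon$, $\|E(B^\circ)\|_F\le h_*\sqrt\kappa+\varepsilon\le2$ and $|z|^2\le2$.

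**Most hyperplanes have a nearby estimate.** All but $O(\sqrt K)$ indices $l$ satisfy $|a_l^\top b|\le K^{-1/4}$. For these, $\sum_i(a_l^\top b_i)^2\le3/2$, so every term except the largest is at most $3/4$. By (1),

$$F_l(B)\ge\prod_i\big(1-(a_l^\top b_i)^2\big)^{1/2}\ge e^{-3/2}\theta_l .$$

Hence these $\theta_l$ sum to $O(K\rho)$. Put $\lambda=\min(\rho^{-1/4},\log K)$, and let $I$ be the set of these indices with $\theta_l\le\lambda\rho$. By Markov's inequality, $|I|=K-o(K)$.

Distinct $l\in I$ have distinct nearest columns, and none of these columns is $b$. Relabel so that $b_l=a_l+u_l$ with $|u_l|=(1+o(1))\theta_l$ for $l\in I$. Let $E^\circ$ be $E(B)$ with the row and column of $b$ set to zero, and define

$$h=\langle E^\circ,R\rangle/\kappa .$$

Then $|h|\le h_*+\varepsilon$, which is less than $1/2$ by a constant.

**Orthogonality forces displacement.** For $l\in I$, let $\beta_l$ be $R_l/\rho$ with its entries outside $I$ set to zero, and let $r_l=B\beta_l$. For distinct $l,j\in I$ we have $E^\circ_{lj}-R_{lj}=u_l^\top b_j+u_j^\top b_l-u_l^\top u_j$. Therefore

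$$\sum_{l,j\in I}R_{lj}(E^\circ_{lj}-R_{lj})=2\rho\sum_{l\in I}r_l^\top u_l-\sum_{l,j\in I}R_{lj}\,u_l^\top u_j .$$

The part of $R$ outside $I\times I$ has Frobenius norm $o(\sqrt\kappa)$, so the left side is $\kappa(h-1)+o(\kappa)$. The last sum has modulus at most $\|R\|\sum_{l\in I}|u_l|^2\le C\rho\lambda^2\kappa=o(\kappa)$.

Each of the three quantities $|E^\circ_l|$, $|E^\circ\beta_l|$ and $|r_l^\top b|$ has sum of squares $O(1)$ over $l\in I$, since $\|R\|\le3\rho$. Let $I'\subset I$ be the set on which all three are at most $K^{-1/4}$. Then $|I\setminus I'|=O(\sqrt K)$, and these indices contribute $O(\sqrt K\lambda\rho)=o(K\rho)$ to $\sum_l|r_l^\top u_l|$. We conclude that

$$\sum_{l\in I'}|r_l^\top u_l|\ge\Big(\frac{1-h}2-o(1)\Big)K\rho.\tag{7}$$

On $I'$ we have $|r_l|\le1+o(1)$. So (7) gives $\sum_l\theta_l\ge K\rho/4$.

**Displacement raises the objective.** Fix $l\in I'$. Let $V$ consist of the normalized projections onto $\mathcal H_l$ of all columns other than $b$ and $b_l$. In (4) we have $|d|\le|E_l^\circ|+2|u_l|=o(1)$. So Lemma A.5 applies to $V$, in the labeling from the definition of $\mathcal T$. It gives

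$$F_l(B)\ge\exp\big(\tfrac14\|E^\circ\|_F^2-C\varepsilon^{9/4}-o(1)\big)\;\mu^{-2}\,\mathbb E_{\nu_V}|x^\top\Pi_lb_l|\,|x^\top\Pi_lb| .$$

The vector $w=\Pi_lr_l$ lies in the span of $V$, with coefficient vector $\beta_l+o(1)$, and is diffuse. It satisfies $|w|\le1+o(1)$ and $w^\top\Pi_lb\to0$. Since $a_l^\top u_l=-|u_l|^2/2$, it also satisfies $w^\top\Pi_lb_l=r_l^\top u_l+O(\theta_l^2)$.

Next, $b_l^\top b\to0$ gives $|V^\top\Pi_lb|=|z|+o(1)$. So $\|\Pi_lb\|_V\ge1+c|z|^2-o(1)$ by Lemma A.1(c). Apply Lemma A.4(b) with $w_1=\Pi_lb_l/\theta_l$ and $w_2=\Pi_lb$, the case $\theta_l=0$ being trivial. This yields

$$\mu^{-2}\,\mathbb E_{\nu_V}|x^\top\Pi_lb_l|\,|x^\top\Pi_lb|\ge\sqrt2\,|r_l^\top u_l|\,(1+c|z|^2)-o(\theta_l).$$

Sum over $I'$, using (7), $\sum_{I'}\theta_l=O(K\rho)$ and $\|E^\circ\|_F^2=\kappa h^2+\|E^\circ-hR\|_F^2$. We obtain

$$\log\frac{F(B)}\Phi\ge\Psi(h)-\Psi(h_*)+\tfrac14\|E^\circ-hR\|_F^2+c|z|^2-C\varepsilon^{9/4}-o(1).$$

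**Closing the trap.** We have $\Psi'(h_*)=0$, and $\Psi''\ge\kappa/2-4$ on $(-\infty,1/2]$. Also $\|E^\circ-h_*R\|_F^2=\|E^\circ-hR\|_F^2+\kappa(h-h_*)^2$. Hence

$$\varepsilon^3\ge\log\frac{F(B)}\Phi\ge\Big(\frac14-\frac2\kappa\Big)\|E^\circ-h_*R\|_F^2+c|z|^2-C\varepsilon^{9/4}-o(1).$$

Because $\kappa_0>8$, the first coefficient is bounded below by a positive constant. For small $\varepsilon$ and large $D$, this gives $F(B)\ge(1-\varepsilon)\Phi$ and

$$\|E(B)-h_*R\|_F\le\|E^\circ-h_*R\|_F+\sqrt2\,|z|\le C\varepsilon^{9/8}\le\varepsilon/2 .$$

**Accuracy.** Let $S=\{l\in I:\theta_l\le K^{-3/4}\}$. Then $\sum_{l\in S}|u_l|^2=o(1)$, so $\|(E(B)-R)_{SS}\|_F=o(1)$. It follows that $(1-h_*)\|R_{SS}\|_F\le\varepsilon$. By Lemma A.3(3), $|S|\le\varepsilon K$.

Fix $l\in I'\setminus S$ and let $X_i=b_i^\top\Pi_lx$ for standard Gaussian $x$. Each $X_i$ has standard deviation at least $K^{-3/4}$, so

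$$\mathbb P(|X_i|\le K^{-7/8})\le K^{-1/8}\quad\text{for every }i.$$

On the other hand, the $X_i$ for columns other than $b$ and $b_l$ have a covariance matrix with all eigenvalues at least $1/2$. We can therefore write them as $X_i=X_i'+Z_i/\sqrt2$, where the $Z_i$ are independent standard normals, independent of $X'$, and $\operatorname{Var}X_i'\le1$.

By Markov's inequality, with probability $1-o(1)$ at least $K/3$ indices have $|X_i'|\le\sqrt{\log\log K}$. Given $X'$, each of them independently satisfies $|X_i|\le K^{-7/8}$ with probability at least $K^{-7/8-o(1)}$. So $\min_i|X_i|\le K^{-7/8}$ with probability $1-o(1)$.

Thus any prescribed column attains the minimum with probability $o(1)$. Therefore $\operatorname{acc}(B)\le\varepsilon+o(1)$. $\square$

**Proof of Theorem 4.2.** Put $s=(1-h_*)/2$. The Gram matrix of $A(I+R)^{-s}$ is $(I+R)^{h_*}$. Its Frobenius distance from $I+h_*R$ is at most $Ch_*\|R\|\|R\|_F=O(\rho)$, and its diagonal entries are $1+O(\rho^2)$. Expanding $(I+R)^{-s}$ to first order as well, we get

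$$\|E(B^\natural)-h_*R\|_F=O(\rho),\qquad\|B^\natural-A\|=O(\rho),\qquad\Pi_lb_l^\natural=-sAR_l+O(\rho^2).$$

By Lemma A.1(b), Lemma A.3 and Lindeberg's central limit theorem, $\|AR_l\|_A=N(R_l,0)+o(\rho)=(\sqrt2+o(1))\rho$, uniformly in $l$.

Now let $\|B^0-B^\natural\|_F\le\zeta$. For small $\zeta$ and large $D$,

$$\|B^0-A\|\le2\zeta,\qquad\|E(B^0)-h_*R\|_F\le3\zeta,\qquad\sum_l|b_l^0-b_l^\natural|\le\zeta\sqrt K\le\zeta K\rho .$$

Lemma A.2 then gives $F(B^0)=(1+O(\zeta^{1/4}))\Phi$.

Choose $\varepsilon\le\eta/2$ small enough for Proposition A.6. Then choose $\zeta$ so that $B^0\in\mathcal T$ and $F(B^0)\le(1+\varepsilon^3/2)\Phi$. By induction and Proposition A.6, every term of a descent sequence from $B^0$ lies in $\mathcal T$ and satisfies (2).

Finally, let $B$ minimize $F$ over $\mathcal T$. By Proposition A.6, it satisfies (2) and lies in the interior of $\mathcal T$, so it is a local minimizer. A change of one column that lowered $F$ would stay in $\mathcal T$ by the same proposition, contradicting minimality. So $B$ is also a coordinate-wise minimizer. $\square$

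### A.3. Convergence Analysis

Since the $a_l$ are nearly orthogonal, a column $b$ satisfies $|\Pi_lb|\le1/K$ for at most one $l$. The number of missed hyperplanes therefore changes by at most one per update. It cannot fall below $r$ without first equalling $r$, and the next lemma bounds the objective at that moment.

**Lemma A.7.** *For large $D$, if $B$ misses exactly $r\ge1$ hyperplanes, then $F(B)\ge K^{-1}C^{-r}G(A)$.*

*Proof.* Relabel so that $|b_i-a_i|\le2/K$ on the set $S$ of the $K-r$ hyperplanes that are not missed. Then $\|B_S-A_S\|_F=o(1)$, so Lemma A.1 applies to any matrix that takes, for each $i$ in a subset of $S$, one of $a_i$ and $b_i$.

By (3) and Lemma A.1(c), deleting $r$ columns gives $G(A_S)\ge C^{-r}G(A)$. Replacing one $a_i$ by $b_i$ multiplies $G$ by at least $1-C/K$. Hence $G(B_S)\ge c\,G(A_S)$.

Each of the $r$ remaining columns satisfies $(a_l^\top b_i)^2>2/3$ for at most one $l$. So some missed index $l$ has at most one such column, and then $\prod_{i\notin S}|\Pi_lb_i|\ge K^{-1}3^{-r/2}$. Since $|B_S^\top a_l|=o(1)$, Lemma A.1(e) gives $G(\Pi_lB_S)\ge G(B_S)/2$.

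Let $V$ be $\Pi_lB_S$ with normalized columns. The density bound in Lemma A.1(a) gives $\mathbb E_{\nu_V}\log|w^\top x|\ge\log|w|-C$ for all $w$. By Jensen's inequality,

$$F_l(B)=G(\Pi_lB_S)\,\mu^{-r}\,\mathbb E_{\nu_V}\prod_{i\notin S}|x^\top\Pi_lb_i|\ge G(\Pi_lB_S)\,C^{-r}\prod_{i\notin S}|\Pi_lb_i| .$$

Combining these bounds proves the lemma. $\square$

**Proof of Theorem 5.1.** An orthonormal frame has $G(B^0)=1$. By Lemma A.1(e), every term of a descent sequence from it has $F\le CK$. By Lemma A.1(d), $\log G(A)=(\frac14+o(1))K^2/D$, while $2\log K\le\frac29K^2/D$ by assumption.

Since $\frac29<\frac14$, Lemma A.7 shows that for small $c$, no term misses exactly $r$ hyperplanes with $1\le r\le cK^2/D$. The frame $B^0$ misses at least one hyperplane, since otherwise $\|R\|_F=O(K^{-1/2})$. Hence $B^0$, and every later term, misses more than $cK^2/D$. $\square$

**Proof of Theorem 5.2.** We may assume that $B^0$, and the $2K$ columns of $(A,B^0)$, also satisfy Lemma A.3.

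**The initial value.** Standard normals $X,Y$ with correlation $t$ satisfy $\mu^{-2}\mathbb E|XY|=\sqrt{1-t^2}+t\arcsin t\le e^{t^2}$. Separating the radius of a Gaussian vector shows that, for a uniform unit vector $a$ and unit vectors $\omega,\omega'$ with $\omega^\top\omega'=t$,

$$\mathbb E|a^\top\omega||a^\top\omega'|\le e^{t^2}\,(\mathbb E|a^\top\omega|)^2 .$$

Now $G(A)$ is a fixed multiple of the average of $\prod_i|a_i^\top\omega|$ over the sphere. Taking $\omega,\omega'$ independent and uniform,

$$\frac{\mathbb E\,G(A)^2}{(\mathbb E\,G(A))^2}\le\mathbb Ee^{K(\omega^\top\omega')^2}\le(1-2K/D)^{-1/2}\to1 .$$

The second inequality holds because the even moments of $\sqrt D\,\omega^\top\omega'$ are at most the Gaussian ones. Since $B^0$ has the same law as $A$, Chebyshev's inequality gives $G(B^0)\le2G(A)$ with high probability. By Lemma A.1(e), $F(B^0)\le CK\,G(A)$.

**One early update.** Fix a small absolute constant $\gamma_1$, and let $j=\lfloor\gamma\sqrt K\rfloor$ with $\gamma$ to be chosen. Consider the update of column $k\le j$ in the first sweep. Let $B^\circ$ consist of the other columns, and suppose for now that $\|E(B^\circ)\|\le\gamma_1$.

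Put $d_l=B^{\circ\top}a_l$, and call $l$ *ordinary* if $|d_l|\le\gamma_1$. The initial columns contribute $o(1)$ to each $|d_l|^2$. The updated columns contribute at most $2j$ to $\sum_l|d_l|^2$. So at most $Cj$ indices are not ordinary.

Put $W_l=G(\Pi_lB^\circ)$ and $W=\sum_lW_l$. By Lemma A.1(e), $W_l\le CG(B^\circ)$ for all $l$, and $W_l\ge G(B^\circ)/2$ for ordinary $l$. In particular, $W_l\le CW/K$.

For a unit vector $b$, let $z=B^{\circ\top}b$ and $\alpha_l=a_l^\top b$. For ordinary $l$, (3), (4) and Lemma A.1(c) give

$$F_l(B^\circ,b)\ge W_l\big(|\Pi_lb|+c|z-\alpha_ld_l|^2\big)\ge W_l\big(1+c|z|^2-2\alpha_l^2\big).$$

Summing over ordinary $l$ and using $\sum_l\alpha_l^2\le2$,

$$F(B^\circ,b)\ge W\big(1+c|z|^2-Cj/K\big).\tag{8}$$

A unit vector orthogonal to both $A$ and $B^\circ$ gives $F=W$. So the column chosen by HARD-$\ell_1$ gives $F\le(1+1/K)W$. By (8), that column has $|z|^2\le Cj/K$.

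**The first $j$ updates.** Each Gram entry involving an updated column was set when the later of its two columns was inserted. These entries therefore have total squared size at most $Cj^2/K\le C\gamma^2$. The other entries form a principal submatrix of $E(B^0)$, which has norm $o(1)$. For small $\gamma$, induction on $k$ thus justifies the assumption $\|E(B^\circ)\|\le\gamma_1$.

By Lemma A.3, the column $b_k^0$ that is being replaced has

$$|z|^2\ge(1-o(1))\rho^2-9j\log K/D\ge\rho^2/2 .$$

Moreover $j/K=o(\rho^2)$, because $\sqrt K\rho^2=K^{3/2}/D\ge(\log D)^{3/2}$. By (8), the objective before the update is at least $(1+c\rho^2)W$. So each of the first $j$ updates multiplies $F$ by at most $e^{-c\rho^2}$.

**All later updates.** Since the empirical objective never increases, from update $j$ onward we have

$$F\le CK\,G(A)\exp(-cK^{3/2}/D).$$

Take $r=\lceil c'K^{3/2}/D\rceil$ with $c'>0$ small. Since $\log K=o(K^{3/2}/D)$, the bound above is less than $K^{-1}C^{-r}G(A)$. By Lemma A.7, none of these iterates misses exactly $r$ hyperplanes. The iterates up to update $j$ miss at least $K-j>r$ hyperplanes. Hence every iterate misses more than $r$. $\square$
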